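\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb{E}}
\newcommand\CE{\mathcal{C}}
\newcommand\ve{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The dual optimizer in exponential L\'evy models]{The dual optimizer for long-run portfolios under transaction costs in exponential L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gerhold, Muhle-Karbe and Schachermayer [\emph{Finance Stoch.}~17, 2013] found an explicit shadow price for the growth-optimal portfolio in the Black--Scholes model with proportional transaction costs~$\lambda$. We extend this to exponential L\'evy models with finite, positive expected return and to every constant relative risk aversion, assuming that the frictionless optimal proportion $\theta\ne1$ is interior. A shadow price of the same form exists for every~$\lambda$ if $\theta<1$ or if there are no downward jumps, and for small~$\lambda$ otherwise. If the upward jumps are absent or mixed exponential, and the rest of the log-price is not monotone, we obtain it in closed form up to finitely many constants. For a class of jump-diffusions containing the Merton and Kou models, the no-trade boundaries and the growth rate are convergent power series in~$\lambda^{1/3}$ for small~$\lambda$, and we compute the term of order~$\lambda$ that jumps add to the growth rate. For spectrally negative tempered stable models of index $\alpha\in(1,2)$, they are convergent series in $\lambda^{1/(1+\alpha)}$ and $\lambda^{(\alpha-1)/(1+\alpha)}$.
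\end{abstract}

\maketitle

\section{Introduction}

A portfolio problem is specified by a market, a utility function and a horizon. Our market consists of a bond with price~$1$ and a stock
$$S_t=\exp(X_t),$$
where $X$ is a L\'evy process relative to a filtration satisfying the usual conditions. We write $\sigma\ge0$ for its Gaussian coefficient and $\nu$ for its L\'evy measure. The image of $\nu$ under $u\mapsto e^u-1$, which governs the relative jumps of~$S$, is denoted by~$K$. We assume that $\E[S_1]=e^\mu$ with $0<\mu<\infty$.

The investor has relative risk aversion $\gamma>0$. With $p=1-\gamma$, her utility function is $U(x)=x^p/p$, or $U(x)=\log x$ if $p=0$. The \emph{certainty equivalent}
$$\CE[\xi]=U^{-1}(\E[U(\xi)])$$
is monotone and positively homogeneous. It is also concave, by the reverse Minkowski inequality.

Without frictions, it is optimal for every horizon to keep a constant proportion of wealth in the stock (cf.~\cite{kallsen}). Solvency limits this proportion to
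$$\bar\pi=\sup\{\pi:\ 1+\pi z>0\text{ for $K$-a.e. }z\}\in[1,\infty].$$
A proportion $\pi\in[0,\bar\pi)$ makes the certainty equivalent grow at the rate
\begin{equation}\label{eq:G}
G(\pi)=\mu\pi-\frac{\gamma}{2}\sigma^2\pi^2+\int\big(U(1+\pi z)-U(1)-\pi z\big)K(dz).
\end{equation}
We assume throughout that the \emph{Merton proportion} $\theta$ is interior:
\begin{equation}\label{eq:theta}
G'(\theta)=0\quad\text{for some }\theta\in(0,\bar\pi)\setminus\{1\}.
\end{equation}
Then $X$ is not deterministic, and $G$ is analytic on $(0,\bar\pi)$ with $G''<0$. An optimal proportion equal to~$1$ needs no rebalancing, which is why it is left out.

\medskip

Now let $S$ be the ask price and $(1-\lambda)S$ the bid price, where $\lambda\in(0,1)$. The investor starts with $x>0$ bonds and may trade immediately after a jump.

\begin{definition}
An \emph{admissible strategy} is an adapted c\`adl\`ag process $(\varphi^0,\varphi)$ of finite variation with $(\varphi^0_{0-},\varphi_{0-})=(x,0)$, such that
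$$d\varphi^0=(1-\lambda)S\,d\varphi^\downarrow-S\,d\varphi^\uparrow,\qquad
V(\varphi):=\varphi^0+(1-\lambda)\varphi^+S-\varphi^-S\ge0 .$$
Here $\varphi=\varphi^\uparrow-\varphi^\downarrow$ is the Jordan decomposition. The strategy is \emph{long-run optimal} if, for all admissible $(\psi^0,\psi)$,
$$\limsup_{T\to\infty}\frac1T\log\CE[V_T(\psi)]\le\liminf_{T\to\infty}\frac1T\log\CE[V_T(\varphi)].$$
\end{definition}

For $\gamma=1$ this is growth optimality. In a frictionless market with price~$\tilde S$ we use the same criterion, the competitors being all nonnegative wealth processes $x+\int\psi\,d\tilde S$.

\begin{definition}
A \emph{shadow price} is a semimartingale $\tilde S$ with values in $[(1-\lambda)S,S]$ for which there is an admissible strategy $(\varphi^0,\varphi)$ with the following two properties. It buys only when $\tilde S=S$ and sells only when $\tilde S=(1-\lambda)S$, and $x+\int\varphi_-\,d\tilde S$ is long-run optimal in the frictionless market with price~$\tilde S$.
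\end{definition}

For the Black--Scholes model, the long-run problem goes back to Taksar, Klass and Assaf~\cite{tka} and Dumas and Luciano~\cite{dl}. Building on Kallsen and Muhle-Karbe~\cite{kmk}, Gerhold, Muhle-Karbe and Schachermayer~\cite{gms} found a shadow price
\begin{equation}\label{eq:form}
\tilde S_t=m_t\,g(S_t/m_t)
\end{equation}
for $\gamma=1$. Here $S/m$ is the stock price reflected at two barriers, and $g$ is explicit. They deduced convergent expansions in powers of~$\lambda^{1/3}$. Power utility with small costs was treated in~\cite{ggms}. The consumption problem in the same model is by now understood for all parameter values~\cite{csz,htz}. All this work rests on ordinary differential equations.

With jumps the equations are nonlocal, and the results we are aware of are not explicit. Framstad, {\O}ksendal and Sulem~\cite{fos} and De Valli\`ere, Kabanov and L\'epinette~\cite{dkl} study the consumption problem through its Bellman equation. Duality theory yields shadow prices on a finite horizon, under short-selling constraints~\cite{bckm} or in a generalized sense~\cite{cs}. Jelito and Stettner~\cite{js} solve the long-run Bellman equation for several L\'evy assets, for $\gamma\ge1$, long positions and trading at exogenous discrete times. Two-sided singular control of L\'evy processes with additive costs is treated in~\cite{by,mo}.

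\medskip

Our main contribution is to show that the explicit solution of~\cite{gms} survives the passage to L\'evy models, for every $\gamma>0$. We work under the following condition.
\begin{itemize}
\item[(A)] Either $\theta<1$; or $\theta>1$ and $G(\pi)\le G(1)$ for some $\pi\in(\theta,\bar\pi)$; or $\lambda$ is below a positive threshold depending on $X$ and~$\gamma$.
\end{itemize}
The first two alternatives put no restriction on~$\lambda$. One of them holds if $X$ has no downward jumps, since then $\bar\pi=\infty$ and $G(\pi)\to-\infty$. The first holds if the downward jumps of $X$ are unbounded, since then $\bar\pi=1$.

Under~(A), Theorem~\ref{thm:shadow} provides a shadow price of the form~\eqref{eq:form} together with a martingale density for it. No Gaussian part and no regularity of~$\nu$ is required. Theorem~\ref{thm:closed} gives $g$ in \emph{closed form}, up to finitely many constants, if the upward jumps are absent or mixed exponential and the rest of $X$ is not monotone. For $\nu=0$ and $\gamma=1$ these two results reduce to~\cite[Theorem~5.1]{gms}. Theorem~\ref{thm:series} gives \emph{convergent} fractional expansions of the no-trade region and the growth rate, under an analyticity condition that covers the models of Merton~\cite{merton}, Kou~\cite{kou} and Carr and Wu~\cite{cw}. Proposition~\ref{prop:linear} identifies a term of order~$\lambda$ in the growth rate of jump-diffusions, which is absent in~\cite{gms}.

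Several tools come from earlier work. The shadow price is a ratio of marginal utilities, as in~\cite{ggms}. Schauder's theorem is applied to concave payoffs as in~\cite{js}; see also~\cite{jko}, where a fixed point argument and a comparison of eigenfunctions at an extremum of their ratio are used for two Brownian stocks. Scale functions are a standard tool in singular control~\cite{by}. The step that produces the dual martingales is Lemma~\ref{lem:reg}, a curvature bound that does not rely on any smoothing by~$X$.

Section~\ref{sec:refl} introduces the reflecting strategies and Section~\ref{sec:heur} explains the approach. The candidate is constructed in Section~\ref{sec:exist} and verified in Section~\ref{sec:shadow}. Sections~\ref{sec:closed} and~\ref{sec:asymp} contain the closed form and the expansions.

Some cases remain open. For upward jumps of infinite intensity we prove existence, but no closed form or expansion. We do not treat a leveraged frictionless optimum at the solvency bound~$\bar\pi$, nor large costs when the first two alternatives in~(A) fail.

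\section{Reflection in the presence of jumps}\label{sec:refl}

Put $c=1$ if $\theta<1$ and $c=-1$ if $\theta>1$. This will be the sign of the bond position. Consider a portfolio of $c$ bonds and of stock worth $s>0$ at the ask price. Its liquidation value is positive for $s>s_0$, where $s_0=0$ if $c=1$ and $s_0=1/(1-\lambda)$ if $c=-1$. Set
$$(k_-,k_+)=\begin{cases}(1,1-\lambda),&c=1,\\(1-\lambda,1),&c=-1,\end{cases}\qquad
L_\pm(s)=c+k_\pm s,\qquad \pi_\pm(s)=\frac{k_\pm s}{L_\pm(s)} .$$
On $(s_0,\infty)$ we have
\begin{equation}\label{eq:gap}
\pi_-(s)-\pi_+(s)=\frac{\lambda s}{L_-(s)L_+(s)}>0,
\end{equation}
so $L_-/L_+$ is strictly increasing.

A compact interval $[a,b]\subset(s_0,\infty)$ with $a<b$ is called \emph{safe} if $\pi_-<\bar\pi$ on it. This is automatic for $c=1$. For $c=-1$ it means $\kappa a>s_0$, where $\kappa=1-1/\bar\pi$. Since $S\ge\kappa S_-$, both functions $L_\pm$ are bounded away from zero at all points that can be reached from a safe interval by one jump.

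Fix a safe interval $[a,b]$ and a starting point $s\in[a,b]$. We apply the two-sided Skorokhod map~\cite[Section~14.8]{whitt} to $\log s+X$. This gives a unique positive adapted c\`adl\`ag process $m=1/s+m^\uparrow-m^\downarrow$ of finite variation such that
$$Y:=S/m\in[a,b],\qquad Y_0=s,$$
and such that $m^\downarrow$ grows only on $\{Y=a\}$ and $m^\uparrow$ only on $\{Y=b\}$. Define $M$ by
\begin{equation}\label{eq:M}
dM_t=\frac{M_{t-}}{m_{t-}}\big(\pi_+(b)\,dm^\uparrow_t-\pi_-(a)\,dm^\downarrow_t\big),\qquad M_0=1 .
\end{equation}
At a jump of $m$, with the lower sign at $a$ and the upper sign at~$b$,
\begin{equation}\label{eq:jumpM}
M_t/M_{t-}=L_\pm(Y_{t-}e^{\Delta X_t})/L_\pm(Y_t).
\end{equation}
In particular $M>0$.

A \emph{pasted function} for $[a,b]$ is a positive $C^1$-function $H$ on $(s_0,\infty)$ that is a multiple of $L_-$ on $(s_0,a]$ and a multiple of $L_+$ on $[b,\infty)$. By~\eqref{eq:jumpM}, it satisfies
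\begin{equation}\label{eq:invariant}
M_tH(Y_t)=M_{t-}H(Y_{t-}e^{\Delta X_t}).
\end{equation}
If $H$ is also concave, we put
\begin{equation}\label{eq:g}
h(s)=c\big(H(s)-sH'(s)\big),\qquad g(s)=\frac{sH'(s)}{h(s)},\qquad\text{so that } H=h\,(c+g).
\end{equation}

\begin{proposition}\label{prop:refl}
The portfolio $(\varphi^0,\varphi)=(cM,M/m)$ is self-financing under transaction costs and has positive liquidation value. If $H$ is a concave pasted function, then $h>0$ and $\tilde S=m\,g(Y)$ takes values in $[(1-\lambda)S,S]$. Moreover, $\varphi$ increases only when $\tilde S=S$ and decreases only when $\tilde S=(1-\lambda)S$.
\end{proposition}

\begin{proof}
From $dM=m\,d\varphi+\varphi_-\,dm$ and $1-\pi_\pm=c/L_\pm$ we get
$$d\varphi=-\frac{c\,\varphi_-}{L_\pm(Y)}\frac{dm}{m},\qquad d\varphi^0=-k_\pm S\,d\varphi .$$
Hence $\varphi$ increases at the barrier with $k_\pm=1$ and decreases at the other one. The liquidation value is $M(c+(1-\lambda)Y)>0$.

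A concave pasted function has $H'>0$. For $s<t$ we have $H(t)\ge H(s)+H'(t)(t-s)$ and $H'(t)\le H'(s)$, so $H(s)/H'(s)-s$ is nondecreasing. Thus $h/H'=s/g(s)$ moves monotonically from $1/k_-$ at~$a$ to $1/k_+$ at~$b$. As $\tilde S/S=g(Y)/Y$, the remaining claims follow.
\end{proof}

We shall approximate $X$ by sampling it at the times $\tau^n_0=0$,
$$\tau^n_{j+1}=\inf\{t>\tau^n_j:\ |X_t-X_{\tau^n_j}|>1/n\}\wedge(\tau^n_j+1/n).$$
Let $S^n_t=S_{\tau^n_j}$ on $[\tau^n_j,\tau^n_{j+1})$. For a stopping time~$T$, let $T_n$ be the first sampling time with $T_n\ge T$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:stable}
Let $a_n\to a$, $b_n\to b$ and $s_n\to s$ with $s_n\in[a_n,b_n]$. Define $Y^n,M^n$ as above from $S^n$, $[a_n,b_n]$ and~$s_n$. Then $(Y^n,M^n)\to(Y,M)$ locally uniformly, almost surely. On each bounded time interval, one integrable random variable dominates $S$, $M$ and $(1+S)M^{-\gamma}$, as well as their counterparts with superscript~$n$ for all large~$n$.
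\end{lemma}

Finally, let $L(s)=c+ks$ with $1-\lambda\le k\le1$, and let $d\in\mathbb R$. If $T$ is a bounded stopping time and $sS_t$ stays in a safe interval for $t<T$, then It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\begin{split}
&\E\big[U(e^{-dT}L(sS_T))\big]-U(L(s))\\
&\qquad=\E\int_0^T\big(e^{-dt}L(sS_t)\big)^p\Big[G\Big(\frac{ksS_t}{L(sS_t)}\Big)-d\Big]\,dt .
\end{split}
\end{equation}
The local martingale term is a martingale because the running maximum of $S$ is integrable.

\section{Heuristic derivation of the function $H$}\label{sec:heur}

This section only serves as motivation. Think of $H(s)$ as the long-run worth of the portfolio $(c,s)$. It should be concave. Outside the no-trade region the investor trades at once, so only her wealth at the relevant quote matters. Hence $H$ should be a pasted function. Inside the region, her worth should grow at the optimal rate~$\delta$:
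\begin{equation}\label{eq:harmonic}
H(s)=\CE\big[e^{-\delta T}H(sS_T)\big]
\end{equation}
for bounded stopping times $T$ up to the exit of $sS$ from $[a,b]$. The marginal worths of bond and stock are $h$ and $SH'$, and their ratio is the price $m\,g(Y)$.

Differentiating~\eqref{eq:harmonic} suggests that both marginal utilities are martingales, as a dual optimizer requires. But $H$ need not be smooth enough to apply It\^o's formula to its derivative. We therefore differentiate in the sampled model and then pass to the limit.

As for a formula, suppose that $X$ has no upward jumps. The infinitesimal form of~\eqref{eq:harmonic} at $s$ then involves $H$ only on $(s_0,s]$. As $H$ is known to the left of~$a$, this is a Volterra equation. Exponential upward jumps perturb it by a term of finite rank.

\section{Construction of the candidate}\label{sec:exist}

For $s,t>s_0$ put
$$\rho(s,t)=\min\Big\{\frac{L_-(s)}{L_-(t)},\frac{L_+(s)}{L_+(t)}\Big\}.$$
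This is the number of portfolios $(c,t)$ obtainable from one portfolio $(c,s)$. The first term is the smaller one for $s\le t$, and the second for $s\ge t$. Let $s_\theta=\theta/|1-\theta|$, so that $s_\theta/(c+s_\theta)=\theta$. The following lemma, proved in the Appendix, is the only place where~(A) enters.

\begin{lemma}\label{lem:I}
Assume \emph{(A)}. There are a safe interval $I=[A,B]$, a number~$d$, a point $s\in I$ and a bounded stopping time $T$ with $sS_t\in I$ for $t<T$, such that
\begin{equation}\label{eq:test}
G(\pi_-(A))<d,\qquad G(\pi_+(B))<d,\qquad \CE\big[e^{-dT}\rho(sS_T,s)\big]>1 .
\end{equation}
Every sufficiently short compact interval with $s_\theta$ in its interior can serve as $I$ for all small~$\lambda$.
\end{lemma}

Fix such an interval. Put $s_1=0$ if $c=1$, and choose $s_1\in(s_0,\kappa A)$ if $c=-1$. Write $\tau=\tau^n_1$, with $n$ so large that $AS_\tau>s_1$, and define
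$$P_\delta H(s)=\CE\big[e^{-\delta\tau}H(sS_\tau)\big],\qquad s\in I .$$

\begin{lemma}\label{lem:fixed}
For large $n$ there are $\delta_n\in(d,G(\theta)]$, points $A<a_n\le b_n<B$ and a positive concave function $H_n$ on $(s_0,\infty)$ with the following properties. We have $H_n(A)=1$, the function $H_n$ is a multiple of $L_-$ on $(s_0,a_n]$ and of $L_+$ on $[b_n,\infty)$, and
\begin{equation}\label{eq:bellman}
H_n\ge P_{\delta_n}H_n\ \text{ on }I,\qquad H_n=P_{\delta_n}H_n\ \text{ on }[a_n,b_n].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of concave functions $H$ on $(s_0,\infty)$ with $H(A)=1$ that are multiples of $L_-$ on $(s_0,A]$ and of $L_+$ on $[B,\infty)$. Such a function lies below both of its affine pieces, and the ratios $H/L_\pm$ are quasi-concave. Hence $H/L_-$ is nonincreasing and $H/L_+$ is nondecreasing, that is,
\begin{equation}\label{eq:rho}
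H(s)\ge\rho(s,t)H(t)\qquad\text{for all }s,t>s_0 .
\end{equation}
So $\mathcal K$ is a compact convex subset of $C(I)$. It contains $\rho(\cdot,A)$.

For a positive continuous concave function $u$ on $I$, let $\mathcal Tu(s)=\max_{t\in I}\rho(s,t)u(t)$. Choose maximizers $a$ of $u/L_-$ and $b$ of $u/L_+$ on~$I$. Then $a\le b$, because $L_-/L_+$ is strictly increasing. By quasi-concavity, $\mathcal Tu=u$ on $[a,b]$. To the left of~$a$ we have $\mathcal Tu=u(a)L_-/L_-(a)$, and to the right of~$b$ we have $\mathcal Tu=u(b)L_+/L_+(b)$. Both affine functions dominate $u$ on~$I$, and $\mathcal Tu=u(a)\rho(\cdot,a)$ if $a=b$. Hence $\mathcal Tu$ is concave.

For $H\in\mathcal K$ and $s\in I$, the variable $H(sS_\tau)$ lies between a positive constant and a constant multiple of $1+S_\tau$. The function $P_\delta H$ is concave and depends continuously on $(\delta,H)$. Since $0<\tau\le1/n$, the number $\mathcal TP_\delta H(A)$ decreases strictly from $\infty$ to~$0$ as $\delta$ runs through~$\mathbb R$. It therefore equals~$1$ for a unique $\delta(H)$, which is continuous in~$H$. By Schauder's theorem, $H\mapsto\mathcal TP_{\delta(H)}H$ has a fixed point $H_n\in\mathcal K$. This gives~\eqref{eq:bellman} with $A\le a_n\le b_n\le B$.

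Take $s$ and $T$ from Lemma~\ref{lem:I}. By~\eqref{eq:bellman}, the process $U(e^{-\delta_nt}H_n(sS_t))$ is a supermartingale along the sampling times up to~$T_n$. Together with~\eqref{eq:rho}, this gives
$$\CE\big[e^{-\delta_nT_n}\rho(sS_{T_n},s)\big]\le1 .$$
As $T\le T_n\le T+1/n$, dominated convergence and~\eqref{eq:test} show that $\delta_n>d$ for large~$n$.

On the other hand, $H_n\le H_n(a_n)L_-/L_-(a_n)$. The equality in~\eqref{eq:bellman} thus implies $\CE[e^{-\delta_n\tau}L_-(a_nS_\tau)]\ge L_-(a_n)$. By~\eqref{eq:dynkin},
$$\delta_n\le\max_{|y|\le1/n}G(\pi_-(a_ne^y))\le G(\theta).$$
In view of~\eqref{eq:test}, this excludes $a_n=A$ for large~$n$. The same argument with $L_+$ excludes $b_n=B$.
\end{proof}

\begin{lemma}\label{lem:reg}
The functions $H_n$ are $C^1$, and their derivatives are Lipschitz uniformly in~$n$.
\end{lemma}

\begin{proof}
Let $\phi(y)=U(H_n(e^y))$ for $e^y>s_1$, and let $[l,r]=[\log a_n,\log b_n]$. Put $C=\gamma\sup_{s>s_1}\pi_-(s)<\infty$. As $H_n$ is concave,
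$$\zeta=-\phi''-C\phi'$$
is a signed Radon measure. Outside $[l,r]$ we have $\phi''=(1-\gamma\pi_\pm(e^y))\phi'$ and $\phi'>0$. So the positive part $\zeta^+$ is a finite measure carried by $[l,r]$. We show that it vanishes.

Let $q(du)=\E[e^{-p\delta_n\tau};X_\tau\in du]$. Write $Q\phi(y)=\int\phi(y+u)q(du)$ for functions, and $Q\zeta(E)=\int\zeta(E+u)q(du)$ for measures. These integrals converge because $\E[S_\tau]<\infty$. Up to an additive constant, $U(P_{\delta_n}H_n(e^y))$ equals $Q\phi(y)$. By~\eqref{eq:bellman}, the function $\phi-Q\phi$ is constant on $[l,r]$ and at least as large in a neighbourhood. Hence its second derivative vanishes on $(l,r)$ and has nonnegative atoms at $l$ and~$r$. This gives $\zeta\le Q\zeta$ on $[l,r]$, and therefore
\begin{equation}\label{eq:sub}
\zeta^+\le Q\zeta^+\quad\text{on }\mathbb R .
\end{equation}

Now test with the reflected function $\phi^*(y)=H_n(e^{l+r-y})^p>0$. For $y\in[l,r]$ we have $\int\phi^*(y-u)q(du)=\phi^*(y)$. This follows from~\eqref{eq:bellman} if $p\ne0$ and is trivial if $p=0$. Consequently,
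$$\int\phi^*\,d(Q\zeta^+)=\int\phi^*\,d\zeta^+<\infty,$$
so equality holds in~\eqref{eq:sub}. Translation by $-u$ then maps the support of $\zeta^+$ into itself, for every $u$ in the support of~$q$. Some such $u$ is nonzero, and the support of $\zeta^+$ is bounded. Hence $\zeta^+=0$.

We have shown $\phi''\ge-C\phi'$, while concavity gives $\phi''\le\phi'$. By~\eqref{eq:rho}, the functions $H_n$, $1/H_n$ and $H_n'$ are bounded on $I$ uniformly in~$n$. The claim follows.
\end{proof}

\begin{proposition}\label{prop:cand}
Assume \emph{(A)}. There are a safe interval $[a,b]\subset I$, a number $\delta$ and a concave pasted function $H$ with $H(a)=1$ such that, for every starting point $Y_0\in[a,b]$, the processes
\begin{gather*}
N_t=U\big(e^{-\delta t}M_tH(Y_t)\big),\qquad Z_t=e^{-p\delta t}\big(M_tH(Y_t)\big)^{-\gamma}h(Y_t),\\
Z^1_t=e^{-p\delta t}\big(M_tH(Y_t)\big)^{-\gamma}H'(Y_t)S_t
\end{gather*}
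are martingales.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reg} we may pass to a subsequence along which $(a_n,b_n,\delta_n)\to(a,b,\delta)$ and $H_n\to H$ in~$C^1_{\rm loc}$. As $H$ and $H_n$ are $C^1$, relation~\eqref{eq:gap} forces $a<b$ and $a_n<b_n$.

Each $s\in[a_n,b_n]$ is an interior minimum point of $H_n-P_{\delta_n}H_n$ on~$I$. We may therefore differentiate the equality in~\eqref{eq:bellman}, also at the endpoints:
$$(H_n^{-\gamma}H_n')(s)=\E\big[e^{-p\delta_n\tau}S_\tau\,(H_n^{-\gamma}H_n')(sS_\tau)\big].$$
Multiply by $s$ and subtract the result from $H_n(s)^p=\E[e^{-p\delta_n\tau}H_n(sS_\tau)^p]$. With $h_n$ as in~\eqref{eq:g}, this gives
$$(H_n^{-\gamma}h_n)(s)=\E\big[e^{-p\delta_n\tau}(H_n^{-\gamma}h_n)(sS_\tau)\big].$$
The trade at a sampling time leaves $M^nH_n(Y^n)$ unchanged, by~\eqref{eq:invariant}. It also leaves $H_n'(Y^n)$ and $h_n(Y^n)$ unchanged, because $H_n$ is affine on either side of $[a_n,b_n]$. By the strong Markov property, the sampled versions of $N$, $Z$ and $Z^1$ are thus martingales along $(\tau^n_j)_{j\ge0}$.

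Given a bounded stopping time~$T$, stop these martingales at $T_n$ and let $n\to\infty$. Lemma~\ref{lem:stable} provides convergence and domination, since $|U(M)|$ is bounded by a multiple of $M+M^{-\gamma}$. Using right-continuity, we obtain $\E[N_T]=N_0$, $\E[Z_T]=Z_0$ and $\E[Z^1_T]=Z^1_0$. So the three processes are martingales. This is unaffected by dividing $H$ by $H(a)$.
\end{proof}

In particular, \eqref{eq:harmonic} holds, by~\eqref{eq:invariant} and the martingale property of~$N$.

\section{The shadow price and its optimal portfolio}\label{sec:shadow}

Let $(a,b,\delta,H)$ be as in Proposition~\ref{prop:cand}, and let $\tilde S=m\,g(Y)$. Then $\tilde S=Z^1/Z$ is a semimartingale. The verification rests on one inequality.

\begin{lemma}\label{lem:dual}
Let $Y_0\in[a,b]$, let $T$ be a bounded stopping time, and let $\tilde V=\tilde V_0+\int\psi\,d\tilde S\ge0$ with $\tilde V_0>0$. Then
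$$\CE\big[e^{-\delta T}h(Y_T)\tilde V_T\big]\le h(Y_0)\tilde V_0 .$$
Equality holds for the multiples of $V^*=M(c+g(Y))$.
\end{lemma}

\begin{proof}
By scaling, assume $\tilde V_0=V^*_0$. We have $N_t=U(e^{-\delta t}h(Y_t)V^*_t)$, which gives the case of equality. Concavity of $U$ yields
$$U\big(e^{-\delta T}h(Y_T)\tilde V_T\big)\le N_T+Z_T(\tilde V_T-V^*_T).$$
The process $ZV^*$ equals $pN$ if $p\ne0$ and $1$ if $p=0$, so it is a martingale. On bounded intervals, $\tilde S$ is a martingale under the measure with density process $Z/Z_0$. The nonnegative stochastic integral $\tilde V$ is a supermartingale under that measure, whence $\E[Z_T\tilde V_T]\le Z_0\tilde V_0$. Now take expectations.
\end{proof}

\begin{theorem}\label{thm:shadow}
Let $\gamma>0$, and assume \eqref{eq:theta} and \emph{(A)}. Start the reflection at $Y_0=a$ if $\theta<1$ and at $Y_0=b$ if $\theta>1$. Then
$$\tilde S_t=m_t\,g(S_t/m_t)$$
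is a shadow price with $\tilde S_0=S_0$, and $Z$ and $Z\tilde S$ are positive martingales. The associated portfolio
$$(\varphi^0_t,\varphi_t)=\frac{x}{c+Y_0}\Big(cM_t,\frac{M_t}{m_t}\Big)$$
is long-run optimal under transaction costs, with growth rate~$\delta$. More precisely, there is a constant $C$ such that, for all $T\ge0$,
\begin{equation}\label{eq:bounds}
C^{-1}xe^{\delta T}\le\CE[V_T(\varphi)]\le\sup_\psi\CE[V_T(\psi)]\le Cxe^{\delta T},
\end{equation}
where $\psi$ runs through the admissible strategies. If $\gamma=1$, the portfolio is log-optimal in the frictionless market with price $\tilde S$ for every horizon.
\end{theorem}

\begin{proof}
The starting point is the buying barrier, so $\tilde S_0=1$ and the initial purchase costs exactly $x-\varphi^0_0$. By Proposition~\ref{prop:refl}, the portfolio is admissible and trades only when $\tilde S$ equals the relevant quote.

For any admissible $(\psi^0,\psi)$, integration by parts and $(1-\lambda)S\le\tilde S\le S$ give
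\begin{equation}\label{eq:dominate}
0\le V(\psi)\le\psi^0+\psi\tilde S\le x+\int\psi_-\,d\tilde S .
\end{equation}
For $\psi=\varphi$ the last inequality is an equality, and both sides equal $xV^*/V^*_0$. The function $h$ is bounded and bounded away from zero on $[a,b]$. So is $(c+(1-\lambda)s)/(c+g(s))$, the ratio of the liquidation value of our portfolio to its value at the price~$\tilde S$. Hence Lemma~\ref{lem:dual} yields~\eqref{eq:bounds}, together with the same bounds in the frictionless market. This proves long-run optimality in both markets.

If $\gamma=1$, the factor $e^{-\delta T}h(Y_T)$ in Lemma~\ref{lem:dual} adds the same constant to the expected utility of every strategy. This proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:super}
Let $T$ be a bounded stopping time. Let $(\hat M,\hat Y)$ be the pair of Section~\ref{sec:refl} for any safe interval and starting point~$s$. Alternatively, let $(\hat M,\hat Y)=(1,sS)$, provided that $sS$ stays in a safe interval before~$T$. Then
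$$\CE\big[e^{-\delta T}\hat M_TH(\hat Y_T)\big]\le H(s).$$
\end{corollary}

\begin{proof}
Let $Y_0$ be the point of $[a,b]$ closest to~$s$, and put $(\psi^0,\psi)=(c\hat M,\hat M\hat Y/S)$. Since $H$ lies below its tangent at $Y_T$,
$$\hat M_TH(\hat Y_T)\le h(Y_T)(\psi^0_T+\psi_T\tilde S_T),$$
and equality holds at time~$0$. The portfolio $(\psi^0,\psi)$ is self-financing and solvent up to~$T$. The claim follows from~\eqref{eq:dominate}, with initial value $c+s\tilde S_0$, and Lemma~\ref{lem:dual}.
\end{proof}

\section{Smooth pasting and the closed form}\label{sec:closed}

From now on we assume~(A) and the following condition.
\begin{itemize}
\item[(B)] The intensity $\Lambda=\nu((0,\infty))$ is finite, and the process $X^\downarrow$ obtained by removing the upward jumps from $X$ does not have monotone paths.
\end{itemize}
Let $\Psi^\downarrow(q)=\log\E[\exp(qX^\downarrow_1)]$ for $q\ge0$. The \emph{scale function} $W$ is the continuous increasing function on $[0,\infty)$ whose Laplace transform is $1/(\Psi^\downarrow(q)-\Lambda)$ for large~$q$. It satisfies $\liminf_{y\downarrow0}W(y)/y>0$, and $W(0)=0$ if and only if $X^\downarrow$ has unbounded variation~\cite[Lemmas~3.1 and~3.2]{kkr}.

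Let $*$ denote convolution on $[0,\infty)$. For $0<y<r$, let $T$ be the exit time of $y+X^\downarrow$ from $[0,r]$. By~\cite[Theorems~8.1 and~8.7]{kyp}, for every bounded measurable~$R$,
\begin{equation}\label{eq:exit}
\begin{split}
\E\big[e^{-\Lambda T};\ y+X^\downarrow_T=r\big]&=\frac{W(y)}{W(r)},\\
\E\int_0^Te^{-\Lambda t}R(y+X^\downarrow_t)\,dt&=\frac{W(y)}{W(r)}(W*R)(r)-(W*R)(y).
\end{split}
\end{equation}

\subsection{The integral equation}
Consider any safe interval $[a,b]$, any number~$\delta$ and any pasted function $H$ with $H(a)=1$, not necessarily concave. In the coordinate $y=\log(s/a)$, put
\begin{gather*}
w=\log(b/a),\qquad\pi(y)=\pi_-(ae^y),\qquad\pi_a=\pi(0),\qquad L(y)=1+\pi_a(e^y-1),\\
f(y)=L(y)^p\big(G(\pi(y))-\delta\big),\qquad F(y)=U(L(y))-U(H(ae^y)),\\
J(y)=\int_{(0,\infty)}F(y+u)\,\nu(du),\qquad R=f+p\delta F-J .
\end{gather*}
Then $F$ and $R$ are $C^1$, and $F(y)=0$ for $y\le0$. We call $(a,b,\delta,H)$ a \emph{solution} if
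\begin{equation}\label{eq:int}
F=W*R\ \text{ on }[0,w],\qquad R(0)=0 .
\end{equation}
Whenever $R(0)=0$, we have $(W*R)'=W*R'$ and $(W*R)''(y)=\int_{[0,y]}R'(y-u)\,dW(u)$, where $dW$ has the atom $W(0)$ at zero. So $W*R$ is $C^2$ on $[0,\infty)$. We write $\mathcal A$ and $\mathcal A^\downarrow$ for the generators of $X$ and~$X^\downarrow$.

\begin{lemma}\label{lem:ito}
Every solution satisfies $\mathcal AF=f+p\delta F$ on $(0,w)$. For every starting point, $U(e^{-\delta t}M_tH(Y_t))$ is a martingale.
\end{lemma}

\begin{proof}
By \eqref{eq:int} and \eqref{eq:exit} with $r=w$,
$$F(y)=\E\Big[e^{-\Lambda T}F(y+X^\downarrow_T)-\int_0^Te^{-\Lambda t}R(y+X^\downarrow_t)\,dt\Big].$$
As $F$ is $C^2$ on $[0,w]$, the Markov property and It\^o's formula give $(\mathcal A^\downarrow-\Lambda)F=R$ on $(0,w)$. Adding $J$ proves the first claim.

Let $\phi(y)=U(H(ae^y))$. Since $\mathcal A(U\circ L)=f+\delta L^p$, it follows that $\mathcal A\phi(y)=\delta H(ae^y)^p$. This extends to $[0,w]$ with one-sided second derivatives, because $\phi'$ is locally Lipschitz. Now apply It\^o's formula to $U(e^{-\delta t}M_tH(Y_t))$, recalling that $Y$ stays in $[a,b]$. The terms with the continuous part of $m$ cancel by~\eqref{eq:M}, since $sH'/H=\pi_\pm$ at the barriers. The jumps are given by~\eqref{eq:invariant}. Hence the drift is
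$$(e^{-\delta t}M_t)^p\big(\mathcal A\phi(\log(Y_t/a))-\delta H(Y_t)^p\big)=0 .$$
By Lemma~\ref{lem:stable}, the resulting local martingale is a martingale.
\end{proof}

\begin{proposition}\label{prop:paste}
The quadruple of Proposition~\ref{prop:cand} is a solution, and $H''(b-)=0$.
\end{proposition}

\begin{proof}
By \eqref{eq:dynkin}, Corollary~\ref{cor:super} and the Markov property,
$$e^{-p\delta t}F(y+X_t)-\int_0^te^{-p\delta u}f(y+X_u)\,du$$
is a submartingale up to the exit of $ae^{y}S$ from any safe interval. By~\eqref{eq:harmonic} it is a martingale if that interval lies in $[a,b]$. Integration by parts shows the same for
\begin{equation}\label{eq:submart}
F(y+X_t)-\int_0^t(f+p\delta F)(y+X_u)\,du .
\end{equation}
Stop~\eqref{eq:submart} at the exit from $[0,r]$ or at the first upward jump, whichever comes first. That jump arrives at rate~$\Lambda$, independently of $X^\downarrow$, and contributes the term~$J$. Using~\eqref{eq:exit}, we find
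$$\frac{(F-W*R)(y)}{W(y)}\le\frac{(F-W*R)(r)}{W(r)},\qquad0<y<r,$$
with equality if $r\le w$. The left side tends to~$0$ as $y\downarrow0$, because $F(y)=o(y)$ and $(W*R)(y)=O(yW(y))$. Hence $F=W*R$ on $[0,w]$, and $F\ge W*R$ on $[w,\infty)$.

Concavity of $H$ gives $F\ge0$, and therefore $R(0)\ge0$. Next let $y<0$ be close to~$0$. Stop~\eqref{eq:submart} at the exit from a small interval around~$y$ or at the first upward jump. As $F$ vanishes to the left of~$0$, the expected integral of $R(y+X)$ up to this time is nonpositive. Shrinking the interval gives $R(y)\le0$. Thus $R(0)=0$.

Finally, define $\tilde H$ near $b$ by $U(\tilde H(ae^y))=U(L(y))-(W*R)(y)$. This is a $C^2$-function. To the left of $b$ it equals $H$, and so lies below the tangent at~$b$. To the right it dominates $H$, which is that tangent. Hence $\tilde H''(b)=0$.
\end{proof}

In terms of $g$, this is the smooth pasting condition $g(b)/b=g'(b-)=k_+$. Since $F''(0+)=R'(0)W(0)$, the condition $g(a)/a=g'(a+)=k_-$ holds as well if $X$ has unbounded variation.

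\begin{proposition}\label{prop:unique}
Let $(a,b,\delta,H)$ be as in Proposition~\ref{prop:cand}. Every other solution $(\hat a,\hat b,\hat\delta,\hat H)$ has $\hat\delta<\delta$. In particular, the quadruple of Proposition~\ref{prop:cand} is unique and does not depend on~$I$.
\end{proposition}

\begin{proof}
The ratio $H/\hat H$ is nonincreasing to the left of $\hat a$ and nondecreasing to the right of~$\hat b$. So it attains its minimum at some $s\in[\hat a,\hat b]$. Rescale $\hat H$ so that the minimum is~$1$, and reflect in $[\hat a,\hat b]$ starting from~$s$. By Corollary~\ref{cor:super} and Lemma~\ref{lem:ito}, for all $t>0$,
$$e^{\delta t}H(s)\ge\CE[\hat M_tH(\hat Y_t)]\ge\CE[\hat M_t\hat H(\hat Y_t)]=e^{\hat\delta t}H(s).$$
Thus $\hat\delta\le\delta$.

Suppose that $\hat\delta=\delta$. Then $H(\hat Y)=\hat H(\hat Y)$ up to indistinguishability. By~(B), with positive probability $\hat Y$ reaches $\hat a$ and then $\hat b$ before the first upward jump of~$X$. In that case it visits every point in between, so $H=\hat H$ on $[\hat a,\hat b]$. The derivatives agree at the endpoints. Monotonicity of $H/H'-s$ then shows that $H$ is a multiple of $L_-$ to the left of $\hat a$ and of $L_+$ to the right of~$\hat b$. Hence $H=\hat H$ everywhere.

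To see that the intervals agree, it suffices to show that $H$ is not affine on any open subinterval of either of them. Both satisfy~\eqref{eq:harmonic}. Suppose that $s'<s''$ lie in such an interval of affinity. Apply~\eqref{eq:harmonic} at $s'$, $s''$ and their midpoint, with $T=t\wedge\tau^n_1$ and $n$ large. Concavity of $H$ forces equality in the reverse Minkowski inequality, so that
$$H(s'S_T)/H(s''S_T)=H(s')/H(s'')\quad\text{a.s.}$$
The affine piece has nonzero slope and nonzero intercept~$ch$. Hence $S_t=1$ on $\{t<\tau^n_1\}$, for every~$t$. Then $X$ is a compound Poisson process, which contradicts~(B).
\end{proof}

\subsection{Mixed exponential upward jumps}
Suppose now that
\begin{equation}\label{eq:mixed}
\nu(du)=\sum_{j=1}^N\nu_je^{-\eta_ju}\,du\quad\text{on }(0,\infty),
\end{equation}
with an integer $N\ge0$, real coefficients $\nu_j$ and rates $\eta_j>1$. The downward jumps remain arbitrary. The Laplace exponent of $X$ extends to
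$$\Psi(q)=\Psi^\downarrow(q)-\Lambda+\sum_{j=1}^N\frac{\nu_j}{\eta_j-q}.$$
For $\beta\in\mathbb R$, let $W_\beta$ be the continuous function on $[0,\infty)$ with Laplace transform $1/(\Psi(q)-\beta)$ for large~$q$. With $\Sigma(y)=\sum_j\nu_je^{\eta_jy}$, it is given by the Neumann series
\begin{equation}\label{eq:neumann}
W_\beta=\sum_{i\ge0}(\beta W+W*\Sigma)^{*i}*W .
\end{equation}

\begin{theorem}\label{thm:closed}
Assume \eqref{eq:theta}, \emph{(A)}, \emph{(B)} and \eqref{eq:mixed}. Then the shadow price of Theorem~\ref{thm:shadow} has $g=csH'/(H-sH')$, where, for $0\le y\le\log(b/a)$,
\begin{equation}\label{eq:closed}
U(H(ae^y))=U(L(y))-\int_0^yW_{p\delta}(y-u)\Big(f(u)-\sum_{j=1}^NC_je^{\eta_ju}\Big)du .
\end{equation}
The constants $a,b,\delta,C_1,\dots,C_N$ solve the $N+3$ equations
\begin{gather}
C_j=\nu_j\int_0^\infty e^{-\eta_ju}F(u)\,du,\qquad j=1,\dots,N,\label{eq:C}\\
\delta=G(\pi_-(a))-\sum_{j=1}^NC_j,\qquad bH'(b-)=\pi_+(b)H(b),\qquad H''(b-)=0 .\label{eq:three}
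\end{gather}
Here $H$ is continued beyond $b$ as $H(b)L_+/L_+(b)$, so that \eqref{eq:C} is a linear system in the~$C_j$.

Conversely, consider all solutions of \eqref{eq:C}--\eqref{eq:three} for which $[a,b]$ is safe and \eqref{eq:closed} defines a positive function. Exactly one of them has the largest~$\delta$, and it is the one above.
\end{theorem}

\begin{proof}
With $C_j$ as in~\eqref{eq:C}, we have $J(y)=\sum_jC_je^{\eta_jy}-(\Sigma*F)(y)$ for $y\ge0$. Hence $R(0)=0$ is the first equation in~\eqref{eq:three}, and $F=W*R$ reads
$$F=W*\Big(f-\sum_jC_je^{\eta_j\,\cdot}\Big)+(p\delta W+W*\Sigma)*F .$$
By~\eqref{eq:neumann}, this Volterra equation is equivalent to~\eqref{eq:closed}. The first part thus follows from Proposition~\ref{prop:paste}.

Conversely, the first two equations in~\eqref{eq:three} make the function defined by~\eqref{eq:closed} paste in a $C^1$ way at $a$ and at~$b$, respectively. By the same equivalence it is a solution in the sense of~\eqref{eq:int}, and Proposition~\ref{prop:unique} applies.
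\end{proof}

\begin{remark}
Without upward jumps, the optimal growth rate is simply $\delta=G(\pi_-(a))$, and only $a$ and $b$ remain to be found. In Kou's model~\cite{kou}, $\Psi$ is rational and $W_\beta$ is an exponential polynomial. In the Black--Scholes model with $\gamma=1$ and $\theta\ne\frac12$,
$$W_0(y)=\frac{2(1-e^{(1-2\theta)y})}{\sigma^2(2\theta-1)}.$$
After a rescaling that puts the buying barrier at~$1$, the function $g$ is then that of~\cite[Lemma~4.3]{gms}.
\end{remark}

\section{Asymptotic expansions}\label{sec:asymp}

We now fix $X$ and $\gamma$ and let $\lambda\downarrow0$. In addition to~(B), we assume the following.
\begin{itemize}
\item[(C)] On some interval $(0,u_0)$, the measure $\nu$ has a density $\nu'$, possibly zero, which extends analytically across~$0$. Moreover, for small $y>0$,
$$W(y)=y^{\alpha-1}\,\mathcal W(y^{e_1},\dots,y^{e_n}),$$
where $\alpha\in(1,2]$, all $e_i>0$, and $\mathcal W$ is analytic at the origin with $\omega:=\mathcal W(0)>0$.
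\end{itemize}
We may and do assume that $1$ and $\alpha$ occur among the exponents~$e_i$.

\begin{example}[Jump-diffusions]\label{ex:jd}
Let $\sigma>0$, and let $\nu$ be finite. Suppose that on each side of the origin $\nu$ has, near~$0$, a density that extends analytically across~$0$. This covers the models of Merton~\cite{merton} and Kou~\cite{kou}. Let $\mu_0$ be the drift of $X$ between jumps. Taking Laplace transforms shows that
$$\frac{\sigma^2}{2}W(y)+(W*k)(y)=y,\qquad k(y)=\mu_0-\nu(\mathbb R)y+\int_{(-y,0)}(y+u)\,\nu(du).$$
The kernel $k$ is analytic at~$0$, so the Neumann series for $W$ converges uniformly on a complex disc. Hence~(C) holds with $\alpha=2$, $\omega=2/\sigma^2$ and integer exponents.
\end{example}

\begin{example}[Tempered stable downward jumps]\label{ex:stable}
Let $\Psi^\downarrow(q)=\mu_0q+c_0((q+q_0)^\alpha-q_0^\alpha)$ with $1<\alpha<2$, $c_0>0$ and $q_0\ge0$, and let the upward jumps be as in (B) and~(C). The model of~\cite{cw} has $q_0=\Lambda=0$. For large~$q$, the function $q^\alpha/(\Psi^\downarrow(q)-\Lambda)$ is a convergent power series in $q^{-1}$ and $q^{1-\alpha}$. Since $q^{-t}$ is the Laplace transform of $y^{t-1}/\Gamma(t)$, termwise inversion gives~(C) with $\omega=1/(c_0\Gamma(\alpha))$ and exponents $1$, $\alpha-1$,~$\alpha$.
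\end{example}

\subsection{The no-trade region}
Put
$$\vartheta=\theta(1-\theta),\qquad\chi=-G''(\theta)\vartheta^2,\qquad
w_0=\Big(\frac{\alpha^2(\alpha+1)|\vartheta|}{\omega\chi}\Big)^{\frac1{1+\alpha}},\qquad\ve=\lambda^{\frac1{1+\alpha}} .$$
We first find the scale of the solution.

\begin{lemma}\label{lem:scale}
As $\lambda\downarrow0$, we have $w\sim w_0\ve$, $R'(0)\sim\chi w/\alpha$ and $\pi_a-\theta\sim-\vartheta w/\alpha$. Moreover, $R''\to-\chi$ uniformly on $[0,w]$, and $\delta=G(\pi_a)+O(\lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:I} and Proposition~\ref{prop:unique}, both $a$ and $b$ tend to~$s_\theta$. From $\pi_+\le sH'/H\le\pi_-$ and~\eqref{eq:gap} we get $H(ae^y)=L(y)(1+O(\lambda))$, uniformly in $y\ge0$. It follows that
\begin{equation}\label{eq:apriori}
|F(y)|+|F'(y)|\le C\lambda e^y\quad(y\ge0),\qquad|F''(y)|\le C\lambda e^y\quad(y\ge w).
\end{equation}
Hence $J$ and $J'$ are $O(\lambda)$ on $[0,w]$. The condition $R(0)=0$ gives $\delta=G(\pi_a)-J(0)$, and then
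\begin{equation}\label{eq:R0}
R'(0)=\pi_a(1-\pi_a)G'(\pi_a)+p\pi_aJ(0)-J'(0)\to0 .
\end{equation}
By Proposition~\ref{prop:paste}, $F$ and $R$ are $C^2$ on $[0,\infty)$, and
\begin{equation}\label{eq:F2}
F''=R'(0)W+W*R''\quad\text{on }[0,w].
\end{equation}
On $[0,w]$ we have $f''\to-\chi$ uniformly. In the supremum norm on that interval, it follows that $\|R''+\chi\|\le o(1)+C\|F''\|$. By~\eqref{eq:F2}, $\|F''\|\le o(1)(1+\|R''\|)$. Therefore $\|R''+\chi\|\to0$.

By~\eqref{eq:apriori}, $F(w)=O(\lambda w)$ and $F''(w)=O(\lambda)$. By~\eqref{eq:gap},
\begin{equation}\label{eq:F1}
F'(w)=L(w)^p\big(\pi_-(b)-\pi_+(b)\big)+pF(w)\pi_+(b)\sim|\vartheta|\lambda .
\end{equation}
Insert $W(y)\sim\omega y^{\alpha-1}$ into~\eqref{eq:F2} and into its integral. This gives
\begin{align*}
O(\lambda)&=\omega w^{\alpha-1}\Big[(1+o(1))R'(0)-(1+o(1))\frac{\chi w}{\alpha}\Big],\\
|\vartheta|\lambda&=\frac{\omega w^{\alpha}}{\alpha}\Big[(1+o(1))R'(0)-(1+o(1))\frac{\chi w}{\alpha+1}\Big].
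\end{align*}
The second line shows $\lambda=O(w^\alpha(|R'(0)|+w))$. The first then gives $R'(0)\sim\chi w/\alpha$, and the second gives $w\sim w_0\ve$. The claim on $\pi_a$ follows from~\eqref{eq:R0}.
\end{proof}

\begin{theorem}\label{thm:series}
Assume \eqref{eq:theta}, \emph{(B)} and \emph{(C)}. For small~$\lambda$, the barriers $a,b$ and the optimal growth rate $\delta$ are convergent power series in $\ve^{e_1},\dots,\ve^{e_n}$. At the two barriers, the proportions of wealth in stock, valued at the ask price, are
$$\frac{a}{c+a}=\theta-\frac{1}{\alpha}\vartheta w_0\ve+o(\ve),\qquad
\frac{b}{c+b}=\theta+\frac{\alpha-1}{\alpha}\vartheta w_0\ve+o(\ve).$$
Moreover, $\delta=G(\theta)-\chi w_0^2\ve^2/(2\alpha^2)+o(\ve^2)$.
\end{theorem}

\begin{proof}
The leading terms follow from Lemma~\ref{lem:scale}. To prove convergence, we first use $w$ as the small parameter and rescale $[0,w]$ to $[0,1]$.

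For $y\ge w$, the function $H(ae^y)$ is affine in $e^y$. We write it as
$$H(ae^y)=L(y)-w^{1+\alpha}D(y),\qquad D(y)=\beta_0+\beta_1(e^y-1).$$
There $F=w^{1+\alpha}E$, where
$$E(y)=\int_0^1\big(L(y)-tw^{1+\alpha}D(y)\big)^{-\gamma}D(y)\,dt .$$
Our unknown is $\mathbf u=(v,r,\eta,\beta_0,\beta_1)\in C[0,1]\times\mathbb R^4$, with
$$v(\xi)=R''(w\xi),\qquad r=R'(0)/w,\qquad\pi_a=\theta+w\eta .$$
We treat the components of $\mathbf z=(w^{e_1},\dots,w^{e_n})$ as independent variables; they include $w$ and~$w^\alpha$. Below, ``analytic'' means jointly analytic in $(\mathbf u,\mathbf z)$, for bounded $\mathbf u$ and small~$\mathbf z$.

The kernel $W^{\mathbf z}(\xi)=\xi^{\alpha-1}\mathcal W(z_1\xi^{e_1},\dots,z_n\xi^{e_n})$ is analytic with values in $C[0,1]$. By~\eqref{eq:F2}, we have $F(w\xi)=w^{2+\alpha}\Phi(\xi)$, where
$$\Phi''=rW^{\mathbf z}+W^{\mathbf z}*v,\qquad\Phi(0)=\Phi'(0)=0 .$$
Thus $\Phi$ is analytic with values in $C^2[0,1]$. For $i=0,1,2$ and $w<u_0$,
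\begin{align*}
\frac{J^{(i)}(w\xi)}{w^{1+\alpha}}={}&\int_{(0,\infty)}E^{(i)}(w\xi+u)\,\nu(du)\\
&+\int_0^{1-\xi}\Big(w^{2-i}\Phi^{(i)}(\xi+u)-wE^{(i)}(w\xi+wu)\Big)\nu'(wu)\,du .
\end{align*}
The right side is analytic with values in $C[0,1]$. For the second integral this follows from~(C). In the first, the integrand extends to a complex neighbourhood of the parameters that does not depend on~$u$, and it is $O(e^u)$ there.

Substitute the analytic expression $\delta=G(\pi_a)-J(0)$ for~$\delta$. The definition of $R$ and the $C^2$-fit of $F$ at $w$ give the system
\begin{gather*}
v(\xi)=f''(w\xi)+p\delta w^\alpha\Phi''(\xi)-J''(w\xi),\\
r=w^{-1}\big(\pi_a(1-\pi_a)G'(\pi_a)+p\pi_aJ(0)-J'(0)\big),\\
w\Phi(1)=E(w),\qquad\Phi'(1)=E'(w),\qquad\Phi''(1)=wE''(w).
\end{gather*}
All terms are analytic; for the second line we use $G'(\theta)=0$. At $\mathbf z=0$ the system becomes
\begin{gather*}
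v=-\chi,\qquad r+\int_0^1(1-\xi)^{\alpha-1}v(\xi)\,d\xi=0,\qquad r=\vartheta G''(\theta)\eta,\\
\beta_0=0,\qquad\beta_1-\gamma\theta\beta_0=\Phi'(1).
\end{gather*}
This system is affine in $\mathbf u$ and triangular, with invertible linear part. Let $\mathbf u_0$ be its solution. By the analytic implicit function theorem in Banach spaces, the full system has a unique solution $\mathbf u(\mathbf z)$ near $\mathbf u_0$ for small~$\mathbf z$, and this solution is analytic.

The values coming from the optimal quadruple tend to $\mathbf u_0$. For $v$, $r$ and $\eta$ this is Lemma~\ref{lem:scale}. The numbers $\beta_0,\beta_1$ are bounded because $H(ae^y)=L(y)(1+O(\lambda))$, so they converge by the equations for $\Phi(1)$ and $\Phi'(1)$. Hence these values equal $\mathbf u(\mathbf z)$ for small~$\lambda$.

It remains to return from $w$ to~$\lambda$. The functions $L$ and $L-w^{1+\alpha}D$ are multiples of $c+k_-ae^y$ and $c+k_+ae^y$, respectively. Comparing coefficients gives
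$$(1-\lambda)^c=\frac{k_+}{k_-}=\frac{1-w^{1+\alpha}\beta_1/\pi_a}{1+w^{1+\alpha}(\beta_1-\beta_0)/(1-\pi_a)} .$$
So $\lambda=w^{1+\alpha}\ell(\mathbf z)$ with $\ell$ analytic, and $\ell(0)>0$ by Lemma~\ref{lem:scale}. The relations $\ve^{e_i}=z_i\,\ell(\mathbf z)^{e_i/(1+\alpha)}$ can therefore be inverted analytically near the origin. Since $a=c\pi_a/(k_-(1-\pi_a))$ and $b=ae^w$, the theorem follows.
\end{proof}

In Example~\ref{ex:jd} we thus obtain power series in $\lambda^{1/3}$. In Example~\ref{ex:stable} we obtain power series in $\lambda^{1/(1+\alpha)}$ and $\lambda^{(\alpha-1)/(1+\alpha)}$. The coefficients can be found recursively, by solving the same triangular system at each order.

\subsection{The optimal growth rate}
For jump-diffusions, the next term has a simple form.

\begin{proposition}\label{prop:linear}
In the setting of Example~\ref{ex:jd},
\begin{align*}
\delta={}&G(\theta)-\Big(\frac{9}{128}|G''(\theta)|\,\sigma^4\vartheta^4\Big)^{1/3}\lambda^{2/3}\\
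&-\frac{|\vartheta|}{2}\Big(\int\frac{|z|}{(1+\theta z)^\gamma}\,K(dz)\Big)\lambda+O(\lambda^{4/3}).
\end{align*}
\end{proposition}

\begin{proof}
Here $\chi w^3\sim6\sigma^2|\vartheta|\lambda$. On $[0,w]$ we have $F^{(i)}=O(w^{4-i})$ for $i\le2$, and $J=J(0)+O(w^4)$. As $\delta=G(\pi_a)-J(0)$, Lemma~\ref{lem:ito} gives
\begin{equation}\label{eq:local}
\frac{\sigma^2}{2}F''(y)+\mu_0F'(y)=L(y)^p\big(G(\pi(y))-G(\pi_a)\big)+O(w^4).
\end{equation}
Put $\Theta(y)=|\pi(y)(1-\pi(y))|$ and $u=(F'-p\theta F)/(L^p\Theta)$. Then $u(0)=0$, and $u(w)=\lambda+O(w^5)$ by \eqref{eq:F1} and~\eqref{eq:gap}. The logarithmic derivative of $L^p\Theta$ is $p\theta+1-2\theta+O(w)$. So~\eqref{eq:local} becomes
\begin{equation}\label{eq:u}
\frac{\sigma^2}{2}u'(y)+\mu_1u(y)=\frac{G(\pi(y))-G(\pi_a)}{\Theta(y)}+O(w^4).
\end{equation}
Here, because $G'(\theta)=0$,
$$\mu_1=\mu_0+\frac{\sigma^2}{2}(1-2\gamma\theta)=-\int z(1+\theta z)^{-\gamma}K(dz).$$

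We integrate~\eqref{eq:u} over $[0,w]$. The proof of Theorem~\ref{thm:series} shows that $u(w\xi)=\lambda(3\xi^2-2\xi^3)+O(w^4)$. Hence the left side yields $\frac12\lambda(\sigma^2+\mu_1w)+O(w^5)$.

The fraction on the right side vanishes at $y=0$. At $y=w$ it is $O(w^3)$, by \eqref{eq:local} and~\eqref{eq:apriori}, and its slope there is of exact order~$w$. Its second zero is therefore $w+O(w^2)$, and integrating up to that zero changes the integral by $O(w^5)$. Let $\Delta=G(\theta)-G(\pi_a)$, and use the smooth coordinate $t$ with $t^2=G(\theta)-G(\pi(y))$. The two zeros are $t=\pm\sqrt\Delta$, so the odd term of the integrand drops out. We obtain
$$\frac{\lambda}{2}(\sigma^2+\mu_1w)=\frac{4}{3|\vartheta|}\sqrt{\frac2\chi}\;\Delta^{3/2}+O(w^5).$$
Solving for $\Delta$ gives
$$\Delta=\Big(\frac{9}{128}\chi\sigma^4\vartheta^2\Big)^{1/3}\lambda^{2/3}+\frac{\mu_1|\vartheta|}{2}\lambda+o(\lambda).$$

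Finally, $\beta_0\to0$ and $w^3\beta_1\sim F'(w)\sim|\vartheta|\lambda$. By the formula for $E$ and dominated convergence,
$$J(0)=|\vartheta|\lambda\int_{(0,\infty)}z(1+\theta z)^{-\gamma}K(dz)+o(\lambda).$$
As $\delta=G(\theta)-\Delta-J(0)$, this proves the formula with remainder $o(\lambda)$. By Theorem~\ref{thm:series}, the remainder is $O(\lambda^{4/3})$.
\end{proof}

\subsection{Comparison to Gerhold, Muhle-Karbe and Schachermayer (2013)}
For $\nu=0$ and $\gamma=1$ we have $G''=-\sigma^2$ and $w_0=(6/|\theta(1-\theta)|)^{1/3}$. Theorem~\ref{thm:series} then gives the leading terms of~\cite[Proposition~6.1 and Corollary~6.2]{gms}, and Proposition~\ref{prop:linear} becomes~\cite[Proposition~6.3]{gms}.

Two features of those formulas do not persist. First, the growth rate in~\cite{gms} has no term of order~$\lambda$. For the jump-diffusions of Example~\ref{ex:jd}, this term is strictly negative whenever $\nu\ne0$. Second, the no-trade region in~\cite{gms} is symmetric around $\theta$ at leading order. In Example~\ref{ex:stable}, the Merton proportion asymptotically divides it in the ratio $1:(\alpha-1)$, the longer part lying on the side to which the jumps move the portfolio.

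\section*{Appendix. Proofs of Lemmas~\ref{lem:stable} and~\ref{lem:I}}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $\log(m/m_0)=l^+-l^-$, where $l^\pm$ are the regulators at the upper and lower barrier. The reflected path and both regulators are continuous functions of the input path for locally uniform convergence~\cite[Section~14.8]{whitt}. An affine change of scale reduces varying barriers to fixed ones. As $|\log S^n-X|\le1/n$, we obtain convergence of $Y^n$ and of the regulators.

By~\eqref{eq:M}, $\log M$ equals $\pi_+(b)l^+-\pi_-(a)l^-$ plus a sum over the jumps $u$ of $\log m$. The summands are $\log(1+\pi(e^u-1))-\pi u$, with $\pi=\pi_+(b)$ or $\pi=\pi_-(a)$. They are $O(u^2)$ and have derivative $O(|u|)$. The jumps converge uniformly and their absolute sums stay bounded. Hence $M^n\to M$ locally uniformly.

For the bounds, fix $T$ and let $X'$ be the sum of the jumps of $X$ that exceed~$1$. Cut $[0,T]$ at the jump times of~$X'$. Cut it also at the successive times at which $X-X'$ has moved by more than $\frac18\log(b/a)$. Let $\mathcal N$ be the total number of cuts. The cuts of the second kind form a renewal process independent of $X'$, so their number has all exponential moments. Since $\int_1^\infty e^u\nu(du)<\infty$, it follows that
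\begin{equation*}
\E\big[C^{\mathcal N}\exp(X'_T)\big]<\infty\quad\text{for every }C\ge1 .
\end{equation*}

For large $n$, the oscillation of $\log S^n$ between two cuts is smaller than $\log(b_n/a_n)$. So only one barrier is active there, and the variation of $\log m^n$ is at most this oscillation. By safety, the variation of $\log M^n$ is at most a constant times that of $\log m^n$. At a cut, $M^n$ is multiplied by a factor between $1/C$ and $C\exp(\Delta X')$, by~\eqref{eq:jumpM}. Hence, on $[0,T]$ and with a larger constant,
$$1/M^n\le C^{\mathcal N+1},\qquad M^n+S^n\le C^{\mathcal N+1}\exp(X'_T).$$
The same bounds hold in the limit, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:I}]
\emph{Small costs.} Let $\pi_0(s)=s/(c+s)$. Let $I$ have $s_\theta$ in its interior and be so short that $0<\pi_0<\bar\pi$ on~$I$. Choose $d<G(\theta)$ larger than $G(\pi_0(A))$ and $G(\pi_0(B))$. Put $s=s_\theta$. Let $T$ be the minimum of~$1$ and the exit time of $sS$ from a neighbourhood of $s$ in $I$ on which $G\circ\pi_0>d$. By~\eqref{eq:dynkin},
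$$\CE\big[e^{-dT}(c+sS_T)/(c+s)\big]>1 .$$
As $\lambda\downarrow0$, the ratio of $\rho(sS_T,s)$ to $(c+sS_T)/(c+s)$ tends to~$1$ uniformly, and $\pi_\pm\to\pi_0$ on~$I$. So $I$ is safe and~\eqref{eq:test} holds for small~$\lambda$.

For the other two cases, define $G(1)\in[-\infty,\infty)$ by~\eqref{eq:G}. It is the limit of $G(\pi)$ as $\pi\to1$. If it is finite, the L\'evy--Khintchine formula shows that $U(e^{-G(1)t}S_t)$ is a martingale and that
$$\E\big[e^{-pG(1)t}S_t^{-\gamma}\big]=e^{-G'(1-)t}\in(0,\infty].$$
We write $T(t,r)=t\wedge\inf\{u:|X_u|>r\}$.

\emph{The case $\theta<1$.} Put $d_0=\max\{0,G(1)\}$. We first find constants $s,t>0$ with
$$\CE\big[e^{-d_0t}\rho(sS_t,s)\big]>1 .$$
If $d_0=0$, use $\rho(sS_t,s)\ge(1+(1-\lambda)sS_t)/(1+s)$. The certainty equivalent of the right side is~$1$ at $s=0$, with right derivative $(1-\lambda)e^{\mu t}-1$. This is positive for large~$t$.

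If $d_0>0$, put $\eta=1/s$ and use $\rho(sS_t,s)\ge(S_t+\eta)/(1+\eta/(1-\lambda))$. After multiplication by $e^{-d_0t}$, the certainty equivalent of the right side is~$1$ at $\eta=0$. By monotone convergence its right derivative is $e^{-G'(1-)t}-1/(1-\lambda)$, possibly $+\infty$. This is positive for large~$t$, because $G'(1-)<0$.

By dominated convergence, the strict inequality persists when $t$ is replaced by $T=T(t,r)$ with $r$ large. It also persists when $d_0$ is replaced by a slightly larger~$d$. As $A\downarrow0$ and $B\uparrow\infty$, we have $G(\pi_-(A))\to0$ and $G(\pi_+(B))\to G(1)$. So a large interval $I$ has all the required properties.

\emph{The case $\theta>1$.} By~(A), we can choose $A>s_0$ with $\pi_-(A)<\bar\pi$ and $G(\pi_-(A))\le G(1)$. Here $\kappa>0$, so the downward jumps of $X$ are bounded and the running maximum of $S^{-\gamma}$ is integrable. Since $G'(1)>0$, we can choose first $t$ and then $r$ such that $T=T(t,r)$ satisfies
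$$\beta:=\E\big[e^{-pG(1)T}S_T^{-\gamma}\big]<1-\lambda .$$
We have $S_T\ge\kappa e^{-r}$, and for small $\eta=1/s$,
$$\rho(sS_T,s)\ge\frac{S_T-\eta/(1-\lambda)}{1-\eta}.$$
After multiplication by $e^{-G(1)T}$, the certainty equivalent of the right side is~$1$ at $\eta=0$, with derivative $1-\beta/(1-\lambda)>0$. Hence the last inequality in~\eqref{eq:test} holds for some $s\ge Ae^r$ and some $d>G(1)$. It remains to choose $B\ge se^r$ so large that $G(\pi_+(B))<d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{by} E.~J. Baurdoux and K.~Yamazaki, Optimality of doubly reflected L\'evy processes in singular control, \emph{Stochastic Process. Appl.} 125 (2015).

\bibitem{bckm} G.~Benedetti, L.~Campi, J.~Kallsen and J.~Muhle-Karbe, On the existence of shadow prices, \emph{Finance Stoch.} 17 (2013).

\bibitem{cw} P.~Carr and L.~Wu, The finite moment log stable process and option pricing, \emph{J. Finance} 58 (2003).

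\bibitem{csz} J.~H. Choi, M.~S\^irbu and G.~\v{Z}itkovi\'c, Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{cs} C.~Czichowsky and W.~Schachermayer, Duality theory for portfolio optimisation under transaction costs, \emph{Ann. Appl. Probab.} 26 (2016).

\bibitem{dkl} D.~De Valli\`ere, Yu.~Kabanov and E.~L\'epinette, Consumption-investment problem with transaction costs for L\'evy-driven price processes, \emph{Finance Stoch.} 20 (2016).

\bibitem{dl} B.~Dumas and E.~Luciano, An exact solution to a dynamic portfolio choice problem under transactions costs, \emph{J. Finance} 46 (1991).

\bibitem{fos} N.~C. Framstad, B.~{\O}ksendal and A.~Sulem, Optimal consumption and portfolio in a jump diffusion market with proportional transaction costs, \emph{J. Math. Econom.} 35 (2001).

\bibitem{ggms} S.~Gerhold, P.~Guasoni, J.~Muhle-Karbe and W.~Schachermayer, Transaction costs, trading volume, and the liquidity premium, \emph{Finance Stoch.} 18 (2014).

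\bibitem{gms} S.~Gerhold, J.~Muhle-Karbe and W.~Schachermayer, The dual optimizer for the growth-optimal portfolio under transaction costs, \emph{Finance Stoch.} 17 (2013), 325--354. Numbering as in arXiv:1005.5105.

\bibitem{htz} D.~Hobson, A.~S.~L. Tse and Y.~Zhu, Optimal consumption and investment under transaction costs, \emph{Math. Finance} 29 (2019).

\bibitem{js} D.~Jelito and {\L}.~Stettner, Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices, arXiv:2608.18676 (2026).

\bibitem{jko} J.~Jeon, T.~Kim and J.~Oh, Long horizon portfolio choice with two illiquid stocks under CRRA utility, arXiv:2612.21561 (2026).

\bibitem{kallsen} J.~Kallsen, Optimal portfolios for exponential L\'evy processes, \emph{Math. Methods Oper. Res.} 51 (2000).

\bibitem{kmk} J.~Kallsen and J.~Muhle-Karbe, On using shadow prices in portfolio optimization with transaction costs, \emph{Ann. Appl. Probab.} 20 (2010).

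\bibitem{kou} S.~G. Kou, A jump-diffusion model for option pricing, \emph{Management Sci.} 48 (2002).

\bibitem{kkr} A.~Kuznetsov, A.~E. Kyprianou and V.~Rivero, The theory of scale functions for spectrally negative L\'evy processes, in \emph{L\'evy Matters II}, Lecture Notes in Math. 2061, Springer, 2012.

\bibitem{kyp} A.~E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{merton} R.~C. Merton, Option pricing when underlying stock returns are discontinuous, \emph{J. Financial Econ.} 3 (1976).

\bibitem{mo} E.~Mordecki and F.~Oli\'u, Two sided long-time optimization singular control problems for L\'evy processes and Dynkin's games, arXiv:2403.05731 (2024).

\bibitem{tka} M.~Taksar, M.~J. Klass and D.~Assaf, A diffusion model for optimal portfolio selection in the presence of brokerage fees, \emph{Math. Oper. Res.} 13 (1988).

\bibitem{whitt} W.~Whitt, \emph{Stochastic-Process Limits}, Springer, 2002.

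\end{thebibliography}

\end{document}
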